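\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Bidder-Optimal Core Prices with a Polynomially Bounded\\ Marginal Incentive to Deviate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Core-selecting auctions usually charge bidder-optimal prices: no price can be lowered without leaving the core. We ask whether such prices can be kept from reacting exponentially fast to a bid, when buyers may submit several mutually exclusive bids. Prices that minimize revenue over the core cannot. Nevertheless, for every market with $m$ bids we construct a deterministic, exactly bidder-optimal rule under which the buyers' discounts are Lipschitz in all the bids, with a constant polynomial in $m$ and $1/\gamma$. The rule returns at least a fraction $1-\gamma$ of the largest total discount in the core. If only this last guarantee is required of a core-selecting rule, the least worst-case marginal incentive to deviate with $w$ winners is of order exactly $w/\gamma$, for $2^{-w/12}\le\gamma\le 2^{-7}$.
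\end{abstract}

\section{Introduction}\label{sec:intro}
When items are complements, Vickrey prices can be so low that a coalition has offered the seller more than the auction collects. Core-selecting auctions exclude such outcomes \cite{DayMilgrom}. To give up as little of the Vickrey incentives as possible, one selects a \emph{bidder-optimal} point of the core, at which no price can be lowered. The usual choice lies in the \emph{minimum revenue core} (MRC) \cite{DayRaghavan}; an example is the quadratic rule used in spectrum sales \cite{DayCramton}.

Following Erdil and Klemperer \cite{ErdilKlemperer}, Abhishek and Hajek \cite{AH} judge a rule by its \emph{marginal incentive to deviate} (MID), the rate at which a winner's price rises with her own bid. For buyers with one bid each, they prove that the quadratic rule has MID at most one for the central buyer of a star network. They also prove that every core-selecting rule has worst-case MID at least $1-1/w$ with $w$ winners. Later work computes price derivatives in a three-buyer market \cite{BosshardSeuken} and studies whether a price can fall when the bid rises \cite{BWS,MT,Fritsch}. Kumabe and Yoshida \cite{KY} give Lipschitz allocations in approximate cores of matching and spanning tree games. General sensitivity bounds for linear programs \cite{CGST} involve subdeterminants of the constraint matrix, which for the core of an auction can be exponentially large.

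We ask about the best rule, allowing buyers to submit several mutually exclusive bids, as they do in practice. \emph{Is there any bidder-optimal rule whose MID is polynomially bounded?} We know of no earlier such bound for this setting. The standard way to stabilize a selection is to average optimal solutions over perturbed objectives, as in the Steiner point \cite[Ch.~9]{AF}. That does not answer the question, because the bidder-optimal points do not form a convex set.

Call a winner's bid minus her price her \emph{discount}. Call a core-selecting rule \emph{$\gamma$-MRC} if its total discount is always at least $1-\gamma$ times the largest one in the core. We prove the following.
\begin{enumerate}
\item For every market with $m$ bids and every $\gamma\in(0,1]$, there is a deterministic, bidder-optimal, $\gamma$-MRC rule with MID polynomial in $m$ and $1/\gamma$. The same bound holds for the effect of any bid on any discount, even across changes of the allocation. For integer bids, welfare at most $U$, and a fixed set of $w$ winners, a simpler rule achieves $O(w^2\gamma^{-1}\log(2wU/\gamma))$, whatever the number of bids.
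\item For $2^{-w/12}\le\gamma\le2^{-7}$, the least worst-case MID of a $\gamma$-MRC rule, not required to be bidder-optimal, is $\Theta(w/\gamma)$. In particular, every MRC rule has worst-case MID exponential in $w$. The lower bound uses one buyer with two bids; all others have one.
\end{enumerate}
Thus exact revenue minimization forces exponential sensitivity, and exact bidder-optimality does not.

Section \ref{sec:model} sets up the model. Section \ref{sec:rule} constructs the bidder-optimal rules, Section \ref{sec:tradeoff} proves the trade-off, and Section \ref{sec:concl} lists what remains open.

\section{Model and Preliminaries}\label{sec:model}
Let $N$ be a set of $n$ buyers. Each submits one or more bids, a bid being a bundle of items and an amount. A \emph{market} specifies the buyer and the bundle of each of the $m\ge n$ bids, and the amounts form a vector $b\in\R_+^m$. An \emph{allocation} accepts bids with disjoint bundles, at most one per buyer. Its \emph{welfare} is the sum of the accepted amounts. The auction selects an allocation of maximum welfare, with fixed tie-breaking.

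Let $V(C)$ be the maximum welfare attainable by the buyers in $C$, and put $f_S=V(N)-V(N\setminus S)$. Let $x_i$ be the discount of buyer $i$, which is zero for a loser, and write $x(S)=\sum_{i\in S}x_i$. In terms of discounts the core is
\[
P(b)=\{x\in\R^n_+ : x(S)\le f_S \text{ for all } S\subseteq N\}.
\]
Equivalently, $x\ge0$ and, for every allocation, the total discount of the buyers it leaves out is at most its \emph{deficit}, that is, $V(N)$ minus its welfare.

A \emph{rule} assigns a point $x(b)\in P(b)$ to every $b$, so all rules are core-selecting. It is \emph{bidder-optimal} if $x(b)$ is always coordinatewise maximal in $P(b)$. It is \emph{$\gamma$-MRC} if its total discount is always at least $(1-\gamma)\OPT$, where $\OPT=\max_{x\in P(b)}x(N)$. The MRC rules are the $0$-MRC rules.

Suppose winner $i$ raises her winning bid by $\theta>0$, the allocation stays the same, and her discount moves from $x_i$ to $x_i'$. Her price then rises at the rate
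\[
1-(x_i'-x_i)/\theta .
\]
The MID of a rule is the supremum of these rates. For continuous piecewise linear prices it is the largest slope, as in \cite{AH}.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\one_S$ for the indicator vector of $S$, and $\one=\one_N$. When two inputs are compared, the second carries tildes and $\Delta$ denotes the difference, as in $\Delta b=b-\tilde b$. Three facts about $f$ are used.
\begin{itemize}
\item[(F1)] $f_S$ is nonnegative and nondecreasing in $S$, and $f_{\{i\}}=0$ for a loser $i$.
\item[(F2)] $|\Delta f_S|\le\|\Delta b\|_1$. Raising a winning bid by $\theta$ raises $f_S$ by an amount in $[0,\theta]$.
\item[(F3)] For each fixed $b$ and $S$, there is $r\in\{-1,0,1\}^m$ with $f_S=r\cdot b$.
\end{itemize}
For (F2), note that raising one bid by $\theta$ raises each $V(C)$ by an amount in $[0,\theta]$, and raises $V(N)$ by exactly $\theta$ if the bid is winning.

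\section{A Stable Bidder-Optimal Rule}\label{sec:rule}

\subsection{Arbitrary bids and the MID}

\begin{prop}\label{prop:main}
For every market with $m$ bids and every $\gamma\in(0,1]$, there is a deterministic, bidder-optimal, $\gamma$-MRC rule such that
\[
\|x(b)-x(\tilde b)\|\le L\,\|b-\tilde b\|_1\quad\text{for all } b,\tilde b\in\R_+^m,
\qquad L=O\big(m^8\gamma^{-2}\log^2(2m/\gamma)\big).
\]
The implied constant is absolute. In particular, the MID is at most $1+L$.
\end{prop}

The rule maintains a tentative discount vector $x$ and a tolerance $\delta\ge0$. For $\sigma\in[0,1]$, call $(x,\delta)$ \emph{$\sigma$-good} for $b$ if both of the following hold.
\begin{itemize}
\item[(G1)] $x_i\ge-\delta$ for all $i$, and $x(S)\le f_S+\delta$ for all $S$.
\item[(G2)] There are multipliers $\lambda_S,\mu_i\ge0$ with $\sum_S\lambda_S\le2n$ such that $\lambda_S>0$ implies $x(S)\ge f_S-\delta$, $\mu_i>0$ implies $x_i\le\delta$, and the vector $\nu=\sum_S\lambda_S\one_S-\mu$ satisfies $\|\nu-\one\|^2\le\sigma$.
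\end{itemize}
The pair $(0,V(N))$ is $0$-good, with $\lambda_N=1$. When $\delta=0$, the conditions say that $x$ lies in $P(b)$ and maximizes $\nu\cdot x$ there. So the task is to drive $\delta$ to zero while keeping $\sigma$ small.

Two operations are used. A \emph{refinement} halves $\delta$ and adds to the sensitivity, but does not multiply it. Infinitely many refinements would still add too much, so they are interleaved with \emph{jumps}, which skip arbitrarily many halvings. Refinements are proximal steps \cite{Rockafellar} with geometrically shrinking step sizes, in the spirit of recursive regularization \cite{AllenZhu}. Skipping uneventful scales and bounding the number of remaining ones is an idea from exact linear programming \cite{FrankTardos,VavasisYe}. The additional difficulty here is that the skip must itself be insensitive to its input.

\medskip\noindent\emph{Refinement.} Let $K$ be a parameter, let $g(u)=2^{-n}\max\{2^u-1,0\}$, and let $\Phi$ be an antiderivative of $g$. Given $b$ and $(x,\delta)$ with $\delta>0$, set $t=K\delta$ and $h=\delta/(8n)$. Let $y$ minimize the strongly convex function
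\[
\frac1{2t}\|y-x-t\one\|^2+h\sum_{S\subseteq N}\Phi\Big(\frac{y(S)-f_S}{h}\Big)
\]
over $y\ge0$. If $\delta=0$, let $y=x$. The output is $(y,\delta/2)$. For $\delta>0$, put $u_S=(y(S)-f_S)/h$. The Karush--Kuhn--Tucker conditions are
\begin{equation}\label{eq:kkt}
y=x+t(\one-\nu'),\qquad \nu'=\sum_S\lambda'_S\one_S-\mu',\qquad \lambda'_S=g(u_S),\qquad \mu'\ge0,\qquad \mu'\cdot y=0 .
\end{equation}

\begin{lemma}\label{lem:refine}
Suppose $\sigma'=\sigma+32n^2/K\le1$ and $(x,\delta)$ is $\sigma$-good for $b$.

(a) The pair $(y,\delta/2)$ is $\sigma'$-good for $b$, with multipliers $\lambda',\mu'$ if $\delta>0$. Moreover $\|y-x\|\le K\delta$.

(b) If $(\tilde x,\tilde\delta)$ is $\sigma$-good for $\tilde b$, then
\[
\|\Delta y\|^2\le\big(\|\Delta x\|+K|\Delta\delta|\big)^2+20n^2K\big(\|\Delta b\|_1+|\Delta\delta|\big)^2 .
\]
\end{lemma}

\begin{proof}
(a) Assume $\delta>0$, and let $e=\|\nu'-\one\|$. If $\lambda'_S>0$, then $y(S)>f_S\ge0$, so $S$ contains some $i$ with $y_i>0$. For such $i$ we have $\mu'_i=0$, and hence $\sum_{S\ni i}\lambda'_S=\nu'_i\le1+e$. Therefore
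\[
\lambda'_S\le1+e,\qquad \sum_S\lambda'_S\le n(1+e),\qquad
\sum_i\mu'_i=\sum_S|S|\lambda'_S-\sum_i\nu'_i\le(n^2+n)(1+e).
\]
The first bound gives $u_S\le n+\log_2(2+e)\le 2n(1+e)$, so
\begin{equation}\label{eq:viol}
y(S)\le f_S+(1+e)\delta/4\quad\text{for all } S.
\end{equation}
Let $\lambda,\mu,\nu$ certify (G2) for $(x,\delta)$. Since $\nu\ge0$, we have $\sum_i\mu_i\le2n^2$. By (G2), \eqref{eq:viol} and $y\ge0$,
\[
\nu\cdot(y-x)=\sum_S\lambda_S\big(y(S)-x(S)\big)+\mu\cdot(x-y)\le\big(\tfrac52n+2n^2\big)(1+e)\delta .
\]
By (G1) and \eqref{eq:kkt},
\[
\nu'\cdot(x-y)\le\delta\sum_S\lambda'_S+\delta\sum_i\mu'_i\le(n^2+2n)(1+e)\delta .
\]
The two left sides add up to
\[
t(\nu-\nu')\cdot(\one-\nu')\ge t(e^2-e\sqrt\sigma)\ge t(e^2-\sigma)/2 .
\]
Hence $e^2\le\sigma+16n^2(1+e)/K$. If $e>1$, this would give $e^2\le e\sigma'\le e$, which is impossible. So $e\le1$ and $e^2\le\sigma'$. Now \eqref{eq:viol} gives (G1), the multipliers $\lambda',\mu'$ give (G2), and $\|y-x\|=te\le K\delta$.

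(b) If $\delta$ or $\tilde\delta$ is zero, the displacement bound in (a) suffices. Otherwise we rewrite the second solution in terms of the parameters $t,h$ of the first. Put
\[
\hat x=\tilde x+(\tilde t-t)(\one-\tilde\nu'),\qquad \hat f_S=\tilde f_S+(\tilde h-h)\max\{\tilde u_S,0\}.
\]
Then $\tilde y=\hat x+t(\one-\tilde\nu')$ and $\tilde\lambda'_S=g\big((\tilde y(S)-\hat f_S)/h\big)$. The proof of (a) shows that $\|\one-\tilde\nu'\|\le1$ and $\tilde u_S\le4n$. Thus, with $F_S=f_S-\hat f_S$,
\[
\|x-\hat x\|\le\|\Delta x\|+K|\Delta\delta|,\qquad |F_S|\le F:=\|\Delta b\|_1+|\Delta\delta| .
\]
Since $0\le g'\le g+2^{-n}$, we can write $\Delta\lambda'_S=\kappa_S(\Delta y(S)-F_S)$ with $0\le\kappa_S\le(\lambda'_S+\tilde\lambda'_S+2^{-n})/h$. In particular $\sum_S\kappa_S\le5n/h$. Complementary slackness gives $\Delta\mu'\cdot\Delta y\le0$. Taking the inner product of $\Delta y=x-\hat x-t\Delta\nu'$ with $\Delta y$ yields
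\[
\|\Delta y\|^2\le(x-\hat x)\cdot\Delta y+t\sum_S\kappa_S\big(F_S-\Delta y(S)\big)\Delta y(S)
\le\tfrac12\|x-\hat x\|^2+\tfrac12\|\Delta y\|^2+\frac{5nt}{4h}F^2 .
\]
As $t/h=8nK$, part (b) follows.
\end{proof}

We now fix the parameters. Let
\[
D=m+n,\qquad K=128n^2(D+2)T/\gamma^2,\qquad Q=21KD^2,\qquad \Gamma=2^{T/4},
\]
where $T$ is the least positive integer for which $\Gamma\ge\max\{D^D,Q^2\}$. Then $T=O(D\log(D/\gamma))$.

\medskip\noindent\emph{Jump.} Write $z=(b,y)\in\R^D$ and $\cR=\{-1,0,1\}^D$. By (F3), the slack of every core constraint has the form $r\cdot z$ with $r\in\cR$. A jump moves $y$ so as to annul the small values among the $r\cdot z$, but only along well-conditioned directions.

For each subspace $H$ spanned by elements of $\cR$, fix a basis $r_1,\dots,r_k\in\cR\cap H$ whose parallelepiped has maximum volume (a barycentric spanner \cite{AK}). Every $r\in\cR\cap H$ has coefficients in $[-1,1]$ in this basis, since otherwise an exchange would increase the volume. Define $s$ and the matrices $A,B$ by
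\[
s(z)=(r_1\cdot z,\dots,r_k\cdot z)=Bb+Ay .
\]
Let $A^\dagger$ be the pseudoinverse of the matrix obtained from $A$ by setting the singular values that are at most $1/Q$ to zero. Then $\Pi=A^\dagger A$ and $I-AA^\dagger$ are orthogonal projections, $A^\dagger AA^\dagger=A^\dagger$, $\|A^\dagger\|\le Q$, and $\|(I-AA^\dagger)A\|\le1/Q$. The \emph{move} and the \emph{residual} associated with $H$ are
\[
v(z)=-A^\dagger s(z),\qquad \rho(z)=\|(I-AA^\dagger)s(z)\| .
\]
The columns of $B$ have norm at most $\sqrt D$. So, for fixed $H$, with $v=v(z)$ and $\rho=\rho(z)$,
\begin{gather}
v(b,y+\tau v)=(1-\tau)v,\qquad \rho(b,y+\tau v)=\rho\qquad(\tau\in\R),\label{eq:J1}\\
\|\Delta v\|\le\|\Delta y\|+Q\sqrt D\,\|\Delta b\|_1,\qquad |\Delta\rho|\le\|\Delta y\|/Q+\sqrt D\,\|\Delta b\|_1,\label{eq:J2}\\
|r\cdot(b,y+v)|\le\sqrt D\,\rho\qquad(r\in\cR\cap H).\label{eq:J3}
\end{gather}
The factor $1/Q$ in \eqref{eq:J2} is what allows the residual to set the next tolerance without amplifying perturbations of $y$.

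Given $b$ and $(y,\varepsilon)$ with $\varepsilon>0$, take
\[
H=\operatorname{span}\{r\in\cR:|r\cdot z|<2\Gamma^2\varepsilon\},\qquad
\alpha=\min\Big\{1,\ \min_{r\in\cR}\Big|\frac{|r\cdot z|}{\Gamma^2\varepsilon}-2\Big|\Big\},\qquad
\tau=\alpha\min\Big\{1,\frac{Q\varepsilon}{\|v\|}\Big\},
\]
with $\tau=\alpha$ if $v=0$. The weight $\alpha$ switches the jump off wherever $H$ is about to change. The output is
\begin{equation}\label{eq:jump}
x'=y+\tau v,\qquad \delta'=(1-\tau)\varepsilon+2D\alpha\min\{\rho,Q\varepsilon\}.
\end{equation}
If $\varepsilon=0$, the output is $(y,0)$.

\begin{lemma}\label{lem:jump}
(a) $\|x'-y\|\le Q\varepsilon$ and $\delta'\le3DQ\varepsilon$. If $(y,\varepsilon)$ is $\sigma$-good for $b$, so is $(x',\delta')$.

(b) For any two inputs,
\[
\|\Delta x'\|+5K|\Delta\delta'|\le(1+1/D)\|\Delta y\|+49KDQ\,|\Delta\varepsilon|+3DQ\,\|\Delta b\|_1 .
\]
\end{lemma}

\begin{proof}
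(a) Assume $\varepsilon>0$. The two bounds are immediate; in fact $\|x'-y\|\le\alpha Q\varepsilon$. By (F3), each inequality that (G1) and (G2) impose on $y$ has the form $r\cdot z\ge-\varepsilon$ with $r\in\cR$. We show that any such inequality implies $r\cdot z'\ge-\delta'$, where $z'=(b,x')$. The same multipliers then certify $(x',\delta')$. Note that $|r\cdot z'-r\cdot z|\le\sqrt D\alpha Q\varepsilon$.

If $r\notin H$, then $r\cdot z\ge2\Gamma^2\varepsilon$, so $r\cdot z'\ge0$. If $\rho>Q\varepsilon$, then
\[
\delta'\ge\varepsilon-\alpha\varepsilon+2D\alpha Q\varepsilon\ge\varepsilon+\sqrt D\alpha Q\varepsilon,
\]
which suffices. If $r\in H$ and $\rho\le Q\varepsilon$, then \eqref{eq:J3} gives
\[
r\cdot z'=(1-\tau)\,r\cdot z+\tau\,r\cdot(b,y+v)\ge-(1-\tau)\varepsilon-\alpha\sqrt D\rho\ge-\delta' .
\]

(b) The case $\varepsilon=\tilde\varepsilon=0$ is trivial. Otherwise move $(b,y,\varepsilon)$ along the segment between the inputs. In its interior, $H$ changes at finitely many points. At each of them $\alpha=0$, and the output is $(y,\varepsilon)$ whichever $H$ is used. By (a), the output is also continuous at an endpoint with $\varepsilon=0$. Between these points it is locally Lipschitz. It therefore suffices to bound derivatives along the segment, denoted by dots, almost everywhere and with $H$ fixed.

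Only forms with $|r\cdot z|\le3\Gamma^2\varepsilon$ affect $\alpha$, so
\begin{equation}\label{eq:alpha}
\varepsilon|\dot\alpha|\le\big(\sqrt D\|\dot y\|+\|\dot b\|_1\big)/\Gamma^2+3|\dot\varepsilon| .
\end{equation}
Let $c(v)$ be the projection of $v$ onto the ball of radius $Q\varepsilon$ about the origin. Then $x'=(1-\alpha)y+\alpha(y+c(v))$, and
\[
y+c(v)=(I-\Pi)y-A^\dagger Bb-(v-c(v)).
\]
The vector $v-c(v)$ lies in the range of $\Pi$ and is a nonexpansive function of $v=-A^\dagger Bb-\Pi y$. Hence $x'$ is nonexpansive in $y$ when $b,\varepsilon,\alpha$ are fixed. Its Lipschitz constants in $b$, $\varepsilon$ and $\alpha$ are at most $Q\sqrt D$, $Q$ and $Q\varepsilon$. With \eqref{eq:alpha} and $\Gamma\ge Q^2$,
\begin{equation}\label{eq:xdot}
\|\dot x'\|\le(1+1/Q)\|\dot y\|+4Q|\dot\varepsilon|+2DQ\|\dot b\|_1 .
\end{equation}
Next, $\delta'=\varepsilon+\alpha\,[\,2D\min\{\rho,Q\varepsilon\}-\psi\,]$ with $\psi=\min\{\varepsilon,Q\varepsilon^2/\|v\|\}$. The bracket has absolute value at most $2DQ\varepsilon$, and $|\dot\psi|\le2|\dot\varepsilon|+\|\dot v\|/Q$. By \eqref{eq:J2} and \eqref{eq:alpha},
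\begin{align}
|\dot\delta'|&\le3|\dot\varepsilon|+\|\dot v\|/Q+2D\big(|\dot\rho|+Q|\dot\varepsilon|\big)+2DQ\,\varepsilon|\dot\alpha|\nonumber\\
&\le(4D/Q)\|\dot y\|+9DQ|\dot\varepsilon|+4D^2\|\dot b\|_1 .\label{eq:ddot}
\end{align}
Add $5K$ times \eqref{eq:ddot} to \eqref{eq:xdot}, use $Q=21KD^2$, and integrate.
\end{proof}

\noindent\emph{The rule.} Start from $(x^0,\delta_0)=(0,V(N))$. In round $j=0,\dots,D+1$, apply $T$ refinements to $(x^j,\delta_j)$, obtaining $(y^j,\varepsilon_j)$ with $\varepsilon_j=\Gamma^{-4}\delta_j$. Then apply one jump, obtaining $(x^{j+1},\delta_{j+1})$. The rule returns $x(b)=x^{D+1}$; the last round serves only the analysis.

There are $(D+2)T$ refinements in all, and each adds $32n^2/K$ to $\sigma$. So every pair produced is $(\gamma^2/4)$-good. Since $20n^2K\le K^2$, Lemma \ref{lem:refine}(b) bounds the effect of one refinement by $\|\Delta x\|+2K|\Delta\delta|+K\|\Delta b\|_1$. Summing over a round gives
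\begin{equation}\label{eq:round}
\|y^j-x^j\|\le2K\delta_j,\qquad \|\Delta y^j\|\le\|\Delta x^j\|+4K|\Delta\delta_j|+KT\|\Delta b\|_1 .
\end{equation}
The next lemma shows that the tolerance becomes exactly zero.

\begin{lemma}\label{lem:stop}
For every $b$, $\delta_{D+1}=0$.
\end{lemma}

\begin{proof}
Let $z^j=(b,y^j)$ and $H_j=\operatorname{span}\{r\in\cR:|r\cdot z^j|\le3\Gamma^2\varepsilon_j\}$. We claim that, for $0\le j\le D$, if $\delta_{j+1}>0$ then $H_{j+1}\subsetneq H_j$. The lemma follows, because a zero tolerance stays zero and the dimension cannot drop $D+1$ times.

Let $\delta_{j+1}>0$, so that $\varepsilon_j>0$. By Lemma \ref{lem:jump}(a) and \eqref{eq:round},
\[
\|y^{j+1}-y^j\|\le Q\varepsilon_j+2K\delta_{j+1}\le7KDQ\varepsilon_j .
\]
Each $r$ in the set defining $H_{j+1}$ therefore satisfies
\begin{equation}\label{eq:gen}
|r\cdot z^{j+1}|\le3\Gamma^{-2}\delta_{j+1},\qquad
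|r\cdot z^j|\le(3DQ+7KD^{3/2}Q)\varepsilon_j\le Q^2\varepsilon_j\le\Gamma\varepsilon_j .
\end{equation}
Thus $H_{j+1}\subseteq H_j$.

Suppose the two subspaces are equal. Then $H_j$ has a basis of elements of $\cR$ satisfying \eqref{eq:gen}. By Cramer's rule, the coefficients of any $r\in\cR\cap H_j$ in this basis have absolute sum at most $D\cdot D!\le\Gamma$. Hence
\[
|r\cdot z^{j+1}|\le3\delta_{j+1}/\Gamma,\qquad |r\cdot z^j|\le\Gamma^2\varepsilon_j\qquad(r\in\cR\cap H_j).
\]
Every other $r\in\cR$ has $|r\cdot z^j|>3\Gamma^2\varepsilon_j$. So the jump of round $j$ has $\alpha=1$ and $H=H_j$.

Let $s,v,\rho$ be the functions associated with this $H$. We have $\|s(z^{j+1})\|\le3\sqrt D\,\delta_{j+1}/\Gamma\le\delta_{j+1}/Q$. Consequently $\|v(z^{j+1})\|\le\delta_{j+1}$ and $\rho(z^{j+1})\le\delta_{j+1}/Q$. The point $x^{j+1}$ is within $2K\delta_{j+1}$ of $y^{j+1}$, so \eqref{eq:J1} and \eqref{eq:J2} give
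\[
(1-\tau)\|v(z^j)\|=\|v(b,x^{j+1})\|\le3K\delta_{j+1},\qquad
\rho(z^j)=\rho(b,x^{j+1})\le3K\delta_{j+1}/Q .
\]
Since $\alpha=1$, either $\tau=1$ or $\|v(z^j)\|>Q\varepsilon_j$. In both cases $(1-\tau)\varepsilon_j\le3K\delta_{j+1}/Q$. Substituting in \eqref{eq:jump},
\[
\delta_{j+1}\le\frac{3K(1+2D)}{Q}\,\delta_{j+1}<\delta_{j+1},
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
By Lemma \ref{lem:stop}, the pair $(x(b),0)$ is $(\gamma^2/4)$-good. So $x(b)$ maximizes $\nu\cdot x$ over $P(b)$ for some $\nu\in[1-\gamma/2,1+\gamma/2]^n$. As $\nu$ is positive, $x(b)$ is bidder-optimal. Its total discount is at least $\frac{1-\gamma/2}{1+\gamma/2}\OPT\ge(1-\gamma)\OPT$.

For two bid vectors, let $E_j=\|\Delta x^j\|+5K|\Delta\delta_j|$, so that $E_0\le5K\|\Delta b\|_1$. Lemma \ref{lem:jump}(b), \eqref{eq:round} and $49DQ\le\Gamma^4$ give
\[
E_{j+1}\le(1+1/D)E_j+(2KT+3DQ)\|\Delta b\|_1 .
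\]
Since $(1+1/D)^{D+1}\le4$, we may take $L=20K+4(D+1)(2KT+3DQ)$. The stated estimate follows from $D\le2m$.
\end{proof}

\subsection{Integer bids and the MID}
When bids are whole numbers, a small final correction does no harm and jumps are unnecessary. The bound then depends on the number of winners in place of the number of bids.

\begin{prop}\label{prop:int}
Let $\gamma\in(0,1]$ and $U\ge1$. On integer bid vectors with $V(N)\le U$, there is a deterministic, bidder-optimal, $\gamma$-MRC rule such that any two bid vectors with the same set of $w\ge1$ winners satisfy
\[
\|x(b)-x(\tilde b)\|\le O\big(w^2\gamma^{-1}\log(2wU/\gamma)\big)\,\|b-\tilde b\|_1 .
\]
\end{prop}

\begin{proof}
Let $W$ be the set of winners. By (F1), the core is described by the coordinates in $W$ and the constraints with $S\subseteq W$. Lemma \ref{lem:refine} applies to this system with $n=w$. Take $T=\lceil\log_2(4w^2U/\gamma)\rceil$ and $K=512w^2T/\gamma^2$, and apply $T$ refinements to the $0$-good pair $(0,U)$. The result $(y,\delta)$ is $(\gamma^2/16)$-good, with $y\ge0$ and $\delta\le\gamma/(4w^2)$. Let $\lambda',\mu',\nu'$ come from the last refinement.

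The vector $y^-=\max\{y-\delta\one,0\}$ is in the core, since $y^-(S)>0$ implies $y^-(S)\le y(S)-\delta\le f_S$. Let the rule return a bidder-optimal point $x\ge y^-$, say the lexicographically largest core point above $y^-$. Each winner $i$ has $\nu'_i>0$, so she lies in a set $S$ with $y(S)>f_S$. Hence $x_i-y^-_i\le f_S-y^-(S)\le w\delta$, and $\|x-y\|\le w^{3/2}\delta\le1/4$.

For any core point $x^*$, \eqref{eq:kkt} gives $\nu'\cdot x^*\le\sum_S\lambda'_Sf_S\le\nu'\cdot y$. Thus $y(W)\ge(1-\gamma/2)\OPT$ and $x(W)\ge(1-\gamma/2)\OPT-\gamma/4$. Each integer vector $f_{\{i\}}\one_{\{i\}}$ is in the core, so $\OPT$ is zero or at least one. The rule is therefore $\gamma$-MRC.

Finally, two bid vectors with the same winners produce the same tolerances. Lemma \ref{lem:refine}(b) gives $\|\Delta y\|^2\le20w^2KT\|\Delta b\|_1^2$. If $b\ne\tilde b$, then $\|\Delta b\|_1\ge1$, and so $\|\Delta x\|\le(102w^2T/\gamma+1)\|\Delta b\|_1$.
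\end{proof}

\section{The MID Near the Minimum Revenue Core}\label{sec:tradeoff}
The bounds above deteriorate as $\gamma$ decreases, and some deterioration is unavoidable. If bidder-optimality is not required, the rate can be found up to a constant factor.

\begin{prop}\label{prop:trade}
(a) For every $\gamma\in(0,1]$ there is a deterministic $\gamma$-MRC rule, not necessarily bidder-optimal, whose MID is at most $1+w/\gamma$ whenever there are $w$ winners.

(b) If $2^{-w/12}\le\gamma\le2^{-7}$, there is a market with $2w+1$ bids in which every $\gamma$-MRC rule has MID at least $w/(512\gamma)$ over bid vectors with $w$ winners. One buyer has two bids and all others have one. In particular, for $w\ge84$, every MRC rule has worst-case MID at least $w\,2^{w/12}/512$.
\end{prop}

\begin{proof}
(a) We use a variant of the Steiner point. Let $\varphi(\nu)=\max_{x\in P(b)}\nu\cdot x$, and let $\nu$ be uniform on $[1-\gamma,1]^n$. Almost surely the maximizer is unique and equals $\nabla\varphi(\nu)$, and its total discount is at least $\varphi(\nu)\ge(1-\gamma)\OPT$. So $x(b)=\mathbb E\nabla\varphi(\nu)$ is a $\gamma$-MRC rule. Integrating over $\nu_i$ gives
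\[
x_i(b)=\gamma^{-1}\,\mathbb E\big[\varphi(1,\nu_{-i})-\varphi(1-\gamma,\nu_{-i})\big].
\]
Raise a winning bid by $\theta$. By (F2) the core grows, and if $x$ is in the new core then $\max\{x-\theta\one,0\}$ is in the old one. Only $w$ coordinates can be nonzero, so each value of $\varphi$ above rises by an amount in $[0,w\theta]$. Hence $x_i$ falls by at most $w\theta/\gamma$.

(b) Let $k=\lfloor\log_2(1/\gamma)\rfloor-5\ge2$, so that $1/64<2^k\gamma\le1/32$. Let $q=w-6k+2$; then $q\ge w/2\ge42$.

We first describe the constraints, which use a doubling effect of the kind known for max-min fair rates \cite{AMO}. A \emph{chain of length $\ell$} has three winners at each level $j=0,\dots,\ell-1$, with discounts $a_j,c_j,c_j'$. It also has a terminal set of winners, with total discount $a_\ell$. The winner with discount $a_0$ is its \emph{head}. The constraints are
\[
a_j+c_j+c_j'\le2^{-j},\qquad c_j+a_{j+1}\le2^{-j-1},\qquad c_j'+a_{j+1}\le2^{-j-1}.
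\]
Let $C_\ell=\sum_{j<\ell}2^{-j}$. Weighting the three constraints by $1-2^{j-\ell}$, $2^{j-\ell}$ and $2^{j-\ell}$ gives
\[
a_j+c_j+c_j'\le2^{-j}+2^{j-\ell}a_j-2^{j+1-\ell}a_{j+1}.
\]
Summing either these inequalities or the first constraints over $j$ shows that
\begin{equation}\label{eq:chain}
\text{total discount of the chain}\le C_\ell+\min\{2^{-\ell}a_0,\ a_\ell\}.
\end{equation}
The \emph{high} state, $a_j=2^{-j}$ and $c_j=c_j'=0$, is feasible with total $C_\ell+2^{-\ell}$. The \emph{low} state, $a_j=0$ and $c_j=c_j'=2^{-j-1}$, is feasible with total $C_\ell$.

Take a chain of length $k$, headed by buyer $0$, with one terminal winner. Take a disjoint chain of length $k-1$, headed by buyer $1$, with a terminal set $G$ of $q$ winners. Add the constraint $x_0+x_1\le1$. There are now $w$ winners and $6k-2$ constraints $x(S)\le F$, each with $|S|\ge2$ and $0<F\le1$.

To realize them, create one item for each winner and two extra items $\star$ and $\diamond$. The bids are as follows.
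\begin{itemize}
\item Buyer $0$ bids $1+\theta$ for her own item, where $\theta>0$, and $1$ for $\diamond$. Every other winner bids $1$ for her own item.
\item For each constraint $x(S)\le F$, a rival bids $|S|-F$ for the items of $S$ together with $\star$ and $\diamond$.
\item For each $i\in G$, a rival bids $1$ for the items of $0$ and $i$ together with $\star$.
\end{itemize}
There are $2w+1$ bids. Because of $\star$, at most one rival can be accepted. Compare each allocation with the one giving all winners their own items. Moving buyer $0$ to $\diamond$ has deficit $\theta$. Accepting a rival of the first kind leaves out $S$, with deficit $F+\theta$ if $0\in S$ and $F$ otherwise. Accepting a rival of the second kind either leaves out $i$ and moves buyer $0$ to $\diamond$, with deficit $\theta$, or leaves out both, with deficit $1+\theta$. All other allocations arise by dropping further accepted bids.

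So the intended allocation is the unique efficient one. Apart from the requirement that each winner's discount lie between zero and her bid, the core consists of the $6k-2$ constraints, with the two that contain buyer $0$ relaxed by $\theta$, together with
\[
x_i\le\theta,\qquad x_0+x_i\le1+\theta\qquad(i\in G).
\]
The relaxation adds at most $\theta$ to \eqref{eq:chain} for the first chain. Let $C=C_k+C_{k-1}$, and note that $C+2^{1-k}\le4$. Let $x$ be the output of a $\gamma$-MRC rule, and consider two scenarios.

In the first, $\theta$ is close to zero. Putting the first chain in its high state and the second in its low state gives a core point with total $C+2^{-k}$. By \eqref{eq:chain},
\[
C+2^{-k}-4\gamma\le x(N)\le C+\theta+2^{-k}x_0+q\theta .
\]
Hence $x_0\ge7/8-2^k(q+1)\theta\ge3/4$ for small enough $\theta$.

In the second, $\theta=2^{1-k}/q$. Put the first chain in its low state and the second in its high state, with discount $\theta$ for each member of $G$. This is a core point with total $C+2^{1-k}$. By \eqref{eq:chain} and $x_1\le1+\theta-x_0$,
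\[
C+2^{1-k}-4\gamma\le x(N)\le C+\theta+2^{-k}x_0+2^{1-k}(1+\theta-x_0).
\]
Hence $x_0\le2^k(4\gamma+2\theta)\le1/8+4/q\le1/4$.

Between the scenarios only the winning bid of buyer $0$ changes. It rises by less than $2^{1-k}/q$, while her price rises by at least $1/2$. The MID is therefore at least $q2^k/4\ge w/(512\gamma)$. For the last assertion of (b), take $\gamma=2^{-w/12}$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}
With mutually exclusive bids, no choice of a point in the minimum revenue core avoids an exponential worst-case MID. Giving up an inverse polynomial fraction of the total discount brings the MID down to a polynomial in the number of bids, while the core constraints and bidder-optimality still hold exactly.

Proposition \ref{prop:main} is an existence result. Its exponent has not been optimized, and we make no claim about running time. We also do not know whether a bidder-optimal rule can have MID polynomial in $w$ alone, for arbitrarily many real-valued bids. Proposition \ref{prop:int} achieves this for integer bids up to a factor logarithmic in their range, and Proposition \ref{prop:trade}(a) achieves it without bidder-optimality.

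\end{document}
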